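\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\M}{\mathcal M_1}
\newcommand{\F}{\mathrm F}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bla}{\boldsymbol\lambda}
\newcommand{\Nl}{\underline N}
\newcommand{\Nu}{\overline N}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{rem}[lem]{Remark}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\numberwithin{equation}{section}

\title{The critical support size of entropic optimal transport barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic optimal transport barycenters are often computed with a budget of $N$ atoms. We ask when this budget costs nothing. For the quadratic cost, regularization $\epsilon$ and any number of target measures on $[-R,R]$, we prove that all barycenters have at most $N$ atoms if and only if $1+\frac12+\dots+\frac1N\ge 2R^2/\epsilon$. For a single target, the exact threshold is given by the largest zero of a Hermite polynomial. In higher dimension, all barycenters are finitely supported if and only if $\epsilon\ge R^2$. The critical budget also governs sample complexity. For every smaller budget $N\ge2$, the minimax estimation error from $n$ samples per target is of order $1/\sqrt n$. On the line, it is of order $1/n$ as soon as the critical budget is reached.
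\end{abstract}

\section{Introduction}

Let $\mu^1,\dots,\mu^L$ be probability measures on the closed ball $\B_R\subset\R^d$. Their entropic barycenters are the probability measures on $\B_R$ which minimize
\begin{equation}\label{eq:F}
\nu\longmapsto \F(\nu):=\frac1L\sum_{\ell=1}^L W_{\epsilon,2}^2(\mu^\ell,\nu),
\end{equation}
where $W_{\epsilon,2}^2$ is the quadratic transport cost with entropic regularization $\epsilon>0$ \cite{cuturi}. They are a tractable substitute for Wasserstein barycenters \cite{agueh}. Regularization is known to shrink them, sometimes to a Dirac mass \cite{janati,chizat}.

\paragraph{Sparse barycenters and their sample complexity}
Portales, Pauwels and Cazelles \cite{ppc} minimize \eqref{eq:F} over measures with at most $N$ atoms, after replacing each target by $n$ samples. They bound the estimation error by $O(\sqrt{N/n})$, uniformly in $L$. Their discussion contains two separate remarks. Without regularization, the support constraint is inactive for discrete targets once $N$ exceeds their total number of atoms, by \cite{anderes}. With regularization, the $1/n$ bias of the entropic cost \cite{delbarrio} suggests that a rate faster than $1/\sqrt n$ might hold. This leads to our question: \emph{is there a value of $N$ for which the constraint is inactive whatever the targets, and what happens to the statistical rate at that value?}

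\paragraph{Known bounds on the support}
For $L=1$, minimizing \eqref{eq:F} amounts to computing the nonparametric maximum likelihood estimator of a Gaussian location mixture \cite{rigolletweed,lindsay}. It is also a rate-distortion problem, where discreteness of the solution on the line is classical \cite{rose}. Polyanskiy and Wu \cite{pw} proved that for $d=1$ this estimator has $O(1+R^2/\epsilon)$ atoms, by bounding the number of modes of a Gaussian mixture. That bound on modes has the right order \cite{pw,kk}. For bounded data in higher dimension the number of atoms can be arbitrarily large \cite{ps}. Applied to $L$ targets, the bound on modes gives $O(1+LR^2/\epsilon)$ atoms. We know of no earlier bound that is uniform in $L$, and of no exact formula even for $L=1$.

\paragraph{Contribution}
On the line, we compute exactly the largest number of atoms of a barycenter, for one target and for arbitrarily many targets. As $R^2/\epsilon\to\infty$, the first is equivalent to $R^2/(2\epsilon)$ and the second to $e^{2R^2/\epsilon-\gamma}$, where $\gamma$ is Euler's constant. For $d\ge2$ we find the exact regularization below which infinite supports appear. We then show that if a budget $N\ge2$ is restrictive for even one family of targets, no estimator improves on $1/\sqrt n$ in the worst case. Otherwise, on the line, the estimator of \cite{ppc} converges at rate $1/n$.

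\paragraph{Notations}
Following \cite{ppc}, $\M(\B_R)$ is the set of probability measures on $\B_R$, with the weak topology, and $\M^N(\B_R)$ is the compact subset of those supported on at most $N$ points. We write $H_N=\sum_{k=1}^N1/k$. The Legendre polynomials $P_k$ satisfy $P_k(1)=1$. The monic Hermite polynomials $\mathrm{He}_k$ are orthogonal for the standard Gaussian law, and $\xi_k$ is the largest zero of $\mathrm{He}_k$. Finally,
\[
\kappa:=2R^2/\epsilon .
\]

\paragraph{Organization of the paper}
Section \ref{sec:setting} defines the quantities under study. Section \ref{sec:main} states the results, and Section \ref{sec:discussion} discusses them. Complete proofs are in the appendices.

\section{Entropic optimal transport and barycenters}\label{sec:setting}

\subsection{The entropic transport cost}

For compactly supported $\mu,\nu$, with set of couplings $\Pi(\mu,\nu)$, let
\[
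W_{\epsilon,2}^2(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int\|x-y\|^2d\pi(x,y)+\epsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu).
\]
Up to an additive constant, this is the quantity called Sinkhorn divergence in \cite{ppc}. It is not debiased.

\subsection{Sparse barycenters and the critical support size}

A \emph{barycenter} minimizes $\F$ over $\M(\B_R)$, and an \emph{$N$-sparse barycenter} minimizes it over $\M^N(\B_R)$. The constraint is \emph{active} for given targets if the second minimum is strictly larger than the first. The critical support size is
\[
N^*=N^*(d,L,\kappa):=\inf\big\{N\ge1:\ \text{the constraint is inactive for all }\mu^1,\dots,\mu^L\in\M(\B_R)\big\},
\]
with $\inf\emptyset=\infty$. By scaling, it depends on $R$ and $\epsilon$ only through $\kappa$.

\subsection{Estimation error}

We observe $n$ samples from each target, all independent, with empirical measures $\mu_n^\ell$. The estimation error of $\nu\in\M^N(\B_R)$ and the minimax risk are
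\[
\mathcal E(\nu)=\F(\nu)-\min_{\M^N(\B_R)}\F,\qquad
\mathcal R_n=\inf_{\hat\nu}\ \sup_{\mu^1,\dots,\mu^L\in\M(\B_R)}\E\,[\mathcal E(\hat\nu)],
\]
where $\hat\nu$ ranges over estimators with values in $\M^N(\B_R)$. The estimator studied in \cite{ppc} is an $N$-sparse barycenter $\nu_n$ of $\mu_n^1,\dots,\mu_n^L$.

\section{Support size and sample complexity of entropic barycenters}\label{sec:main}

The answer on the line involves the two integers
\[
\Nl(\kappa)=\min\{N\ge1:\ \xi_{N+1}^2\ge\kappa\},\qquad \Nu(\kappa)=\min\{N\ge1:\ H_N\ge\kappa\}.
\]

\begin{thm}[Number of atoms on the line]\label{th:line}
Let $d=1$.
\begin{itemize}
\item[(i)] Every barycenter of $L$ measures on $[-R,R]$ is supported on at most $\min\{\Nu(\kappa),\Nl(L\kappa)\}$ points.
\item[(ii)] For every $L$, there are $L$ targets whose barycenter is unique and has exactly $\Nl(\kappa)$ atoms.
\item[(iii)] For every sufficiently large $L$, there are $L$ targets whose barycenter is unique and has exactly $\Nu(\kappa)$ atoms.
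\end{itemize}
In particular $N^*(1,1,\kappa)=\Nl(\kappa)$ and $\max_LN^*(1,L,\kappa)=\Nu(\kappa)$.
\end{thm}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccccc|c}
$\kappa=2R^2/\epsilon$&1&2&3&5&10&$\kappa\to\infty$\\\hline
One target: $\Nl(\kappa)$&1&2&2&3&5&$\sim\kappa/4$\\
Any number of targets: $\Nu(\kappa)$&1&4&11&83&12367&$\sim e^{\kappa-\gamma}$
\end{tabular}
\caption{Largest possible number of atoms of an entropic barycenter on $[-R,R]$.}
\end{table}

\begin{proof}[Sketch of proof]
After rescaling, the atoms minimize $y^2/2-\Lambda(y)$, where $\Lambda$ is an average of cumulant generating functions of measures on $[-\sqrt\kappa,\sqrt\kappa]$. In the variable $z=e^{2\sqrt\kappa y}$, the function $2\sqrt\kappa\,\Lambda'$ is a Pick function whose range on $(0,\infty)$ has length at most $4\kappa$. If there are $K+1$ atoms, it meets $\log z$ at $2K+1$ points. A test function built from $P_K$ shows that this requires a range longer than $4H_K$. Gauss--Legendre quadrature gives the matching examples. See Appendix \ref{app:line}, which also treats $\Nl$.
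\end{proof}

\begin{thm}[Higher dimension]\label{th:dim}
Let $d\ge2$ and $L\ge1$. If $\epsilon\ge R^2$, every barycenter of $L$ measures on $\B_R$ is finitely supported. If $\epsilon<R^2$, there are $L$ targets with no finitely supported barycenter, so that $N^*=\infty$.
\end{thm}

The proof is in Appendix \ref{app:dim}. The next result shows that $N^*$ is also a statistical threshold.

\begin{thm}[Estimation error]\label{th:rate}
Fix $d,L,R,\epsilon$ and $N$.
\begin{itemize}
\item[(i)] If $2\le N<N^*$, there are $c,C>0$ such that $c/\sqrt n\le\mathcal R_n\le C/\sqrt n$ for all $n\ge1$.
\item[(ii)] If $d=1$ and $N\ge N^*$, then for all $n\ge1$
\[
\frac{R^2}{4nL}\le\mathcal R_n\le\sup_{\mu^1,\dots,\mu^L}\E\,[\mathcal E(\nu_n)]\le\frac{\epsilon\,C_\kappa}{n},
\]
where $C_\kappa$ depends only on $\kappa$.
\end{itemize}
\end{thm}

\begin{rem}[On the hypothesis $N\ge2$]
A $1$-sparse barycenter is the Dirac mass at the average of the means of the targets. It is estimated at rate $1/n$ whatever the value of $N^*$.
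\end{rem}

\begin{proof}[Sketch of proof]
If $2\le N<N^*$, invariance of domain produces targets with two distinct $N$-sparse barycenters. A perturbation of size $1/\sqrt n$ cannot be reliably detected, yet it breaks the tie by an amount of order $1/\sqrt n$. If $N\ge N^*$, the problem is convex and the error controls the variance of the dual potentials. By Theorem \ref{th:line}, differences of potentials behave like polynomials of bounded degree, which gives $1/n$ with no logarithmic factor. See Appendix \ref{app:rate}.
\end{proof}

Combining the three theorems gives explicit criteria.

\begin{cor}[When the fast rate holds]\label{cor}
Let $N\ge2$.
\begin{itemize}
\item[(i)] For $d=1$, the risk $\mathcal R_n$ is of order $1/n$ for every $L$ if $H_N\ge2R^2/\epsilon$. Otherwise it is of order $1/\sqrt n$ for every large $L$.
\item[(ii)] For $d=L=1$, it is of order $1/n$ if $\xi_{N+1}^2\ge2R^2/\epsilon$, and of order $1/\sqrt n$ otherwise.
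\item[(iii)] For $d\ge2$ and $\epsilon<R^2$, it is of order $1/\sqrt n$ for every $L$.
\end{itemize}
\end{cor}

\section{Discussion of the results}\label{sec:discussion}

\subsection{Tightness of the $1/\sqrt n$ rate}

Corollary \ref{cor} shows that the improvement suggested in \cite[Section 4.3.3]{ppc} fails for every fixed $N\ge2$ when $d\ge2$ and $\epsilon<R^2$. On the line it holds, for $N\ge2$, exactly from $N^*$ onward. Thus one more atom can make the estimation problem easier, although the bound $\sqrt{N/n}$ increases with $N$. That non-unique minimizers cause slow rates is a familiar principle of learning theory \cite{lbw,mendelson}. What we add is that activity of the constraint always produces such a tie (Proposition \ref{prop:tie}), in the spirit of the Bunt--Motzkin theorem on Chebyshev sets.

\subsection{Dependency in $L$}

Theorem \ref{th:line} gives $\Nl(\kappa)\le N^*(1,L,\kappa)\le\min\{\Nu(\kappa),\Nl(L\kappa)\}$. For large $\kappa$, reaching $\Nu(\kappa)$ atoms therefore takes at least of order $e^\kappa/\kappa$ equally weighted targets. Our examples use at most $\Nu(\kappa)+1$ distinct targets, with repetitions that we do not quantify. Theorem \ref{th:rate} holds for every $L$, including those for which we do not know $N^*$.

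\subsection{Gaussian mixtures}

Take $L=1$ and $\epsilon=2\sigma^2$. By \cite{rigolletweed}, Theorem \ref{th:line} says that the nonparametric maximum likelihood estimator for Gaussian components of variance $\sigma^2$, with data in $[-R,R]$, has at most $\Nl(R^2/\sigma^2)\sim R^2/(4\sigma^2)$ atoms. Finite data sets attain this value. Indeed, if empirical measures converge to the target in Theorem \ref{th:line}(ii), their barycenters converge to its unique barycenter, and eventually have at least as many atoms. This is the exact form of the bound of \cite{pw} in the Gaussian case.

\section{Conclusion}

On the line, $N$ atoms suffice for all entropic barycenters precisely when $H_N\ge2R^2/\epsilon$, and the same inequality decides between the rates $1/n$ and $1/\sqrt n$. We have not determined $N^*$ for intermediate $L$, nor its value and the rate beyond it when $d\ge2$ and $\epsilon\ge R^2$. The constants in Theorem \ref{th:rate} are not explicit.

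\appendix

\section{Semi-dual formulation and optimality conditions}\label{app:dual}

In all appendices we multiply space by $\sqrt{2/\epsilon}$ and divide the cost by $\epsilon$. Measures then live on $\B_a$ with $a^2=\kappa$, the ground cost is $\mathsf c(x,y)=\|x-y\|^2/2$, and the regularization is $1$. We write $W$ for the resulting transport cost, and $W_1$ for the usual $1$-Wasserstein distance.

\subsection{Dual potentials}

We use the following standard facts \cite{feydy,genevay}. For $\mu,\nu\in\M(\B_a)$ there are smooth functions $u,v$ on $\R^d$, unique up to $(u+k,v-k)$ with $k\in\R$, such that
\begin{equation}\label{eq:sch}
u(x)=-\log\int e^{v(y)-\mathsf c(x,y)}d\nu(y),\qquad v(y)=-\log\int e^{u(x)-\mathsf c(x,y)}d\mu(x).
\end{equation}
They are $2a$-Lipschitz on $\B_a$. Once the constant is fixed, they depend continuously on $(\mu,\nu)$ in the uniform norm on $\B_a$. Moreover $W(\mu,\nu)=\int u\,d\mu+\int v\,d\nu$, and $u$ maximizes over continuous functions the concave semi-dual
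\[
S_{\mu,\nu}(f)=\int f\,d\mu-\int\log\Big(\int e^{f(x)-\mathsf c(x,y)}d\mu(x)\Big)d\nu(y).
\]
The next lemma is the usual strong concavity argument, as in \cite{stromme}.

\begin{lem}\label{lem:breg}
Let $(u,v)$ and $(u',v')$ be the potentials of $(\mu,\nu)$ and $(\mu,\nu')$. There are $c_a,C_a>0$, depending only on $a$, such that
\[
c_a\Var_\mu(u'-u)\le W(\mu,\nu')-W(\mu,\nu)-\int v\,d(\nu'-\nu)\le C_aW_1(\nu,\nu')^2 .
\]
The same holds with the roles of the two marginals exchanged.
\end{lem}

\begin{proof}
The middle term is $\Delta=S_{\mu,\nu'}(u')-S_{\mu,\nu'}(u)$. Let $h=u'-u$, which we may assume centered under $\mu$. The second derivative of $s\in[0,1]\mapsto S_{\mu,\nu'}(u+sh)$ is minus the $\nu'$-average of the variances of $h$ under the probabilities proportional to $e^{u+sh-\mathsf c(\cdot,y)}\mu$. The exponent oscillates by at most $6a^2$ on $\B_a$, so these variances are at least $e^{-6a^2}\Var_\mu(h)$. The first derivative vanishes at $s=1$, which gives the lower bound with $c_a=e^{-6a^2}/2$.

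By concavity, $\Delta$ is at most the derivative at $s=0$, which equals $\iint h(x)p(x,y)\,d(\nu-\nu')(y)\,d\mu(x)$ with $p=e^{u+v-\mathsf c}$. On $\B_a^2$ we have $p\le e^{6a^2}$ and $\|\nabla_yp\|\le4ae^{6a^2}$. Hence $\Delta\le4ae^{6a^2}W_1(\nu,\nu')\sqrt{\Delta/c_a}$.
\end{proof}

\subsection{A change of variables for the targets}

For $\lambda\in\M(\B_a)$ let $\Lambda_\lambda(y)=\log\int e^{\langle x,y\rangle}d\lambda(x)$, and define the probability measure
\begin{equation}\label{eq:Psi}
\Psi(\lambda,\nu)(dx)=\Big(\int e^{\langle x,y\rangle-\Lambda_\lambda(y)}d\nu(y)\Big)\lambda(dx).
\end{equation}
It has the same support as $\lambda$. Given $(\mu,\nu)$, normalize $u$ so that $\lambda=e^{u-\|\cdot\|^2/2}\mu$ is a probability. Then \eqref{eq:sch} reads $v=\|\cdot\|^2/2-\Lambda_\lambda$ and $\mu=\Psi(\lambda,\nu)$. Conversely, for any $\lambda$, these formulas solve \eqref{eq:sch} for the pair $(\Psi(\lambda,\nu),\nu)$. So $\Psi(\cdot,\nu)$ is a bijection of $\M(\B_a)$, and both it and its inverse are jointly continuous in their two arguments.

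We apply $\Psi$ componentwise to $L$-tuples. If $\bmu=\Psi(\bla,\nu)$, we say that $\bla=(\lambda^1,\dots,\lambda^L)$ is \emph{associated} with $(\bmu,\nu)$, and we set
\begin{equation}\label{eq:V}
V_{\bla}(y)=\frac{\|y\|^2}2-\frac1L\sum_{\ell=1}^L\Lambda_{\lambda^\ell}(y),\qquad T(y)=\frac1L\sum_{\ell=1}^L\nabla\Lambda_{\lambda^\ell}(y).
\end{equation}
The function $V_{\bla}$ is real analytic and coercive. Its set $Z_{\bla}$ of minimizers over $\R^d$ consists of fixed points of $T$. It therefore lies in the convex hull of the supports of the targets.

\begin{lem}\label{lem:opt}
Let $\bla$ be associated with $(\bmu,\nu)$.
\begin{itemize}
\item[(i)] $\nu$ is a barycenter if and only if $\supp\nu\subset Z_{\bla}$. All barycenters of $\bmu$ have the same associated $\bla$.
\item[(ii)] Let $\nu$ be an $N$-sparse barycenter. Its atoms lie in the convex hull of the supports of the targets. The function $V_{\bla}$ is constant on them, and $\nabla V_{\bla}$ vanishes at those in the open ball. If $\nu$ has fewer than $N$ atoms, it is a barycenter.
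\end{itemize}
\end{lem}

\begin{proof}
Averaging Lemma \ref{lem:breg} over the targets gives, for any $\nu'$,
\begin{equation}\label{eq:exp}
\frac{c_a}L\sum_\ell\Var_{\mu^\ell}(u'^\ell-u^\ell)\le\F(\nu')-\F(\nu)-\int V_{\bla}\,d(\nu'-\nu)\le C_aW_1(\nu,\nu')^2 .
\end{equation}
The lower bound proves sufficiency in (i). Taking $\nu'=(1-s)\nu+s\delta_y$ with $y\in Z_{\bla}$ and $s\downarrow0$ proves necessity. If $\nu$ and $\nu'$ are both barycenters, all the variances vanish, so they have the same $\bla$.

For (ii), project the second coordinate of each optimal coupling onto the convex hull. This increases neither the number of atoms nor the relative entropy, and it strictly lowers the ground cost if an atom lies outside the hull. The next two claims follow from \eqref{eq:exp}, by transferring a small mass between two atoms and by moving one atom. If $\nu$ has fewer than $N$ atoms, the competitors $(1-s)\nu+s\delta_y$ are admissible, so $\supp\nu\subset Z_{\bla}$.
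\end{proof}

\section{Number of atoms on the line}\label{app:line}

Here $d=1$ and $K\ge1$ is an integer. The Christoffel--Darboux identity $k(P_{k-1}-P_k)=(1-x)\sum_{j<k}(2j+1)P_j$ gives $\int_{-1}^1(P_{k-1}-P_k)/(1-x)\,dx=2/k$. Therefore
\begin{equation}\label{eq:leg}
\int_{-1}^1\frac{1-P_K(x)^2}{1-x}\,dx=\int_{-1}^1\frac{1-P_K(x)}{1-x}\,dx=2H_K,
\end{equation}
where the first equality holds because $P_K$ is orthogonal to the polynomial $(1-P_K)/(1-x)$.

\subsection{Upper bounds}

We use the representation of nonnegative Pick functions \cite[Theorem 6.2]{ssv}. Suppose that $f:(0,\infty)\to[0,\infty)$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}f\ge0$ on the upper half-plane. Then $f(z)=b+b'z+\int\frac z{z+t}\,d\rho(t)$ for some $b,b'\ge0$ and some positive measure $\rho$ on $(0,\infty)$.

\begin{prop}\label{prop:harm}
If $Z_{\bla}$ contains $K+1$ points, then $a^2>H_K$.
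\end{prop}

\begin{proof}
By Rolle's theorem, $V_{\bla}'(y)=y-T(y)$ has $2K+1$ distinct zeros $y_0,\dots,y_{2K}$. Let $\bar y$ be their mean and $z_j=e^{2a(y_j-\bar y)}$, so that $\prod_jz_j=1$.

\emph{Step 1: a Pick function.} Let $\lambda\in\M([-a,a])$, $g(y)=\int e^{xy}d\lambda(x)$ and $y=s+\mathrm i\tau$ with $|\tau|<\pi/(2a)$. Then $\operatorname{Re}g(y)>0$, and
\[
|g(y)|^2\operatorname{Im}\frac{g'(y)}{g(y)}=\frac12\iint(x-x')\sin\big(\tau(x-x')\big)e^{s(x+x')}d\lambda(x)\,d\lambda(x').
\]
This is nonnegative for $\tau\ge0$, because $|\tau(x-x')|<\pi$. Hence the representation applies to
\[
f(z)=2a\Big(a+T\Big(\bar y+\frac{\log z}{2a}\Big)\Big).
\]
Since $0\le f\le4a^2$ on $(0,\infty)$, letting $z\to\infty$ shows that $b'=0$ and that $\rho$ has mass at most $4a^2$. Moreover $f(z_j)-\log z_j$ does not depend on $j$.

\emph{Step 2: a test function.} For $t\ge0$ define
\[
\psi(t)=1-\frac{(1+t)^{2K+1}P_K\big(\frac{1-t}{1+t}\big)^2}{\prod_{j=0}^{2K}(t+z_j)}\le1 .
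\]
The numerator and denominator are monic polynomials of degree $2K+1$, both equal to $1$ at $t=0$. So $\psi$ vanishes at $0$ and at infinity, and partial fractions give $\psi(t)=\sum_jc_j\frac{z_j}{z_j+t}$ with $\sum_jc_j=0$. Using $\log z=\int_0^\infty\big(\frac z{z+t}-\frac1{1+t}\big)\frac{dt}t$, we obtain
\[
4a^2\ge\int\psi\,d\rho=\sum_jc_jf(z_j)=\sum_jc_j\log z_j=\int_0^\infty\psi(t)\,\frac{dt}t .
\]

\emph{Step 3: removing the nodes.} For $t>0$, strict convexity of $s\mapsto\log(t+e^s)$ gives $\prod_j(t+z_j)>(1+t)^{2K+1}$. With $x=(1-t)/(1+t)$ and \eqref{eq:leg},
\[
\int_0^\infty\psi(t)\,\frac{dt}t>\int_{-1}^1\big(1-P_K(x)^2\big)\Big(\frac1{1-x}+\frac1{1+x}\Big)dx=4H_K.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:herm}
If $Z_{\bla}$ contains $K+1$ points, then $La^2>\xi_{K+1}^2$.
\end{prop}

\begin{proof}
Write $\xi=\xi_{K+1}$ and suppose $a\sqrt L\le\xi$. Let $\lambda$ be the law of $L^{-1/2}\sum_\ell X_\ell$ for independent $X_\ell\sim\lambda^\ell$. It is supported in $[-\xi,\xi]$, and $LV_{\bla}(y/\sqrt L)=y^2/2-\Lambda_\lambda(y)$. Let $m$ be the minimum of this function and $\varphi$ the standard Gaussian density. Then
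\[
E(y)=e^{-m}\int e^{xy}\varphi(x)\,dx-\int e^{xy}d\lambda(x)
\]
is nonnegative and has $K+1$ distinct zeros, at which $E'$ also vanishes.

Factor $\mathrm{He}_{K+1}=(x^2-\xi^2)Q$, and let $P=(x^2-\xi^2)Q^2$. This polynomial has degree $2K$ and only real roots. Let $D=d/dy$. For real $r$, Rolle's theorem applied to $e^{-ry}E$ shows that $(D-r)E$ has at least $2K+1$ distinct zeros. Each further factor $D-r'$ loses at most one. So $P(D)E$ has at least two distinct real zeros.

On the other hand,
\[
P(D)E(y)=e^{-m}\int P(x)e^{xy}\varphi(x)\,dx-\int P(x)e^{xy}d\lambda(x).
\]
The last integral is nonpositive, as $P\le0$ on $[-\xi,\xi]$. Since $P=Q\,\mathrm{He}_{K+1}$ and $\deg Q=K-1$, the polynomial $P$ is orthogonal to affine functions under $\varphi$. In the first integral we may thus subtract from $e^{xy}$ its affine interpolant at $x=\pm\xi$. For $y\ne0$ the difference has the sign of $x^2-\xi^2$, so the integral is positive. Hence $P(D)E(y)>0$ for all $y\ne0$, a contradiction.
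\end{proof}

With Lemma \ref{lem:opt}(i), these two propositions prove Theorem \ref{th:line}(i).

\subsection{Matching examples}

Call an analytic function $V$ \emph{$K$-flat} if $V(y)>0$ for $y\ne0$ and $V(y)\sim cy^{2K+2}$ at $0$, for some $c>0$. We first show that such a minimum can be split into $K+1$ minima of equal height.

\begin{lem}\label{lem:split}
Let $\lambda_0,\dots,\lambda_J\in\M([-a,a])$, where $\lambda_0$ has infinite support. Let $\omega$ be a positive probability vector such that $V=y^2/2-\sum_j\omega_j\Lambda_{\lambda_j}$ is $K$-flat. For every probability vector $\omega'$ close enough to $\omega$, there is a probability $\lambda_0'$ with the same support as $\lambda_0$ such that $y^2/2-\omega_0'\Lambda_{\lambda_0'}-\sum_{j\ge1}\omega_j'\Lambda_{\lambda_j}$ has exactly $K+1$ minimizers.
\end{lem}

\begin{proof}
Let $g=e^{\Lambda_{\lambda_0}}$ and $G_{\omega'}=\exp\big((y^2/2-\sum_{j\ge1}\omega_j'\Lambda_{\lambda_j})/\omega_0'\big)$. For $\eta>0$, we look for a polynomial $q$ of degree at most $2K+1$ such that $y\mapsto\int e^{xy}q(x)\,d\lambda_0(x)$ and $G_{\omega'}-g$ have the same values and first derivatives at $0,\eta,\dots,K\eta$.

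Write this linear system with divided differences of orders $k=0,\dots,2K+1$, and let $(\eta,\omega')\to(0,\omega)$. The left-hand side tends to the map $q\mapsto(\int x^kq\,d\lambda_0/k!)_k$, which is invertible because $\lambda_0$ has infinite support. The right-hand side tends to $0$, because $G_\omega-g=g\,(e^{V/\omega_0}-1)=O(y^{2K+2})$. So $q$ exists and tends to $0$. In particular $1+q>0$ on $[-a,a]$.

The function
\[
\tilde V(y)=\frac{y^2}2-\omega_0'\log\int e^{xy}(1+q(x))\,d\lambda_0(x)-\sum_{j\ge1}\omega_j'\Lambda_{\lambda_j}(y)
\]
vanishes with its derivative at the $K+1$ nodes, and tends to $V$ in $C^{2K+2}([-a,a])$. Fix $r\in(0,a)$ with $V^{(2K+2)}>0$ on $[-r,r]$. For $(\eta,\omega')$ near $(0,\omega)$ we have $\tilde V>0$ on $r\le|y|\le a$. For $|y|\le r$, the remainder formula of Hermite interpolation gives
\[
\tilde V(y)=\frac{\tilde V^{(2K+2)}(\zeta)}{(2K+2)!}\prod_{i=0}^K(y-i\eta)^2\quad\text{for some }\zeta\in[-r,r],
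\]
and the first factor is positive. All minimizers of $\tilde V$ lie in $[-a,a]$, so they are exactly the nodes. Normalizing $(1+q)\lambda_0$ only adds a constant to $\tilde V$.
\end{proof}

Recall the error of the $k$-point Gauss rule for a measure $\varpi$ with monic orthogonal polynomial $p_k$. On a smooth function $f$ it equals $\frac1{(2k)!}\int f^{(2k)}(\zeta_x)p_k(x)^2d\varpi(x)$, where $\zeta_x$ lies in the convex hull of $x$ and the nodes. The rational approximation of the logarithm used below is classical; see \cite{fsp}.

\begin{proof}[Proof of Theorem \ref{th:line}(ii) and (iii)]
If the required number of atoms is $1$, take all targets equal to $\delta_0$. Otherwise call this number $K+1$. Then $a>\xi_{K+1}$ in case (ii), and $a^2>H_K$ in case (iii).

It suffices to find $\bla$ such that $Z_{\bla}$ has exactly $K+1$ points and $\lambda^1$ has infinite support. Indeed, let $\nu$ be uniform on $Z_{\bla}$ and $\bmu=\Psi(\bla,\nu)$. By Lemma \ref{lem:opt}(i), $\nu$ is a barycenter, and any barycenter $\nu'$ is carried by $Z_{\bla}$ and satisfies $\Psi(\lambda^1,\nu')=\Psi(\lambda^1,\nu)$. The finite exponential sum $\int e^{xy-\Lambda_{\lambda^1}(y)}d(\nu-\nu')(y)$ then has infinitely many zeros $x\in[-a,a]$, so $\nu'=\nu$.

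\emph{Case (ii).} Let $U,U'$ be independent, each distributed according to the $(K+1)$-point Gauss--Hermite rule. By the error formula, $e^{y^2/2}-\E e^{yU}$ is $K$-flat. Let $X=U\cos\Theta+U'\sin\Theta$, with $\Theta$ independent and uniform on $[0,\theta]$. Conditioning on $\Theta$ shows that $e^{y^2/2}-\E e^{yX}$ is $K$-flat, and hence so is
\[
V_X(y)=y^2/2-\log\E e^{yX}.
\]
The law of $X$ has infinite support, and $|X|\le(1+\theta)\xi_{K+1}\le a$ for small $\theta>0$. Apply Lemma \ref{lem:split} with $J=0$, and repeat the resulting measure $L$ times.

\emph{Case (iii).} Let $(t_i,w_i)_{i\le K}$ be the Gauss--Legendre rule on $[0,1]$. Set
\[
\beta_i=(1-t_i)\delta_{-a}+t_i\delta_a,\qquad\alpha_i=\frac{w_i}{4a^2t_i(1-t_i)} .
\]
Applying the rule to the polynomial $(1-P_K(1-2t))/t$ and using \eqref{eq:leg} gives $\sum_iw_i/t_i=2H_K$. The rule is symmetric under $t\mapsto1-t$, so $\sum_i\alpha_i=H_K/a^2<1$ and $\sum_i\alpha_i\Lambda_{\beta_i}'(0)=0$. With $z=e^{2ay}$ and $f_z(t)=\frac{z-1}{1+t(z-1)}$, we have
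\[
\Lambda_{\beta_i}'(y)-\Lambda_{\beta_i}'(0)=2at_i(1-t_i)f_z(t_i),\qquad 2ay=\int_0^1f_z(t)\,dt .
\]
Thus $V_0=y^2/2-\sum_i\alpha_i\Lambda_{\beta_i}$ satisfies $2aV_0'(y)=\int_0^1f_z-\sum_iw_if_z(t_i)$. Since $f_z^{(2K)}=(2K)!\,f_z^{2K+1}$, the error formula shows that $V_0'$ has the sign of $y$ and vanishes to order exactly $2K+1$ at $0$. So $V_0$ is $K$-flat.

Let $X$ be the bounded variable constructed above, for any $\theta>0$. Choose $\sigma\in(0,1)$ with $|\sigma X|\le a$, and $0<\omega_0<1-H_K/a^2$. Give weight $\omega_0$ to the law of $\sigma X$, weight $(1-\omega_0\sigma^2)\alpha_i$ to $\beta_i$, and the remaining positive weight to $\delta_0$. The corresponding function is
\[
V(y)=(1-\omega_0\sigma^2)V_0(y)+\omega_0V_X(\sigma y),
\]
which is $K$-flat. For every large $L$, apply Lemma \ref{lem:split} with weights $\omega_j'$ that are multiples of $1/L$, and repeat the $j$-th measure $L\omega_j'$ times.
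\end{proof}

\section{Finite support in higher dimension}\label{app:dim}

\begin{proof}[Proof of Theorem \ref{th:dim} for $\epsilon\ge R^2$]
Here $a^2\le2$. We use contraction of areas, as in the higher-dimensional Bendixson criterion \cite{lm}. The matrix $DT(y)$ is an average of covariance matrices of measures on $\B_a$ whose means average to $T(y)$. It is positive semidefinite, with trace at most $2-\|T(y)\|^2$. The product of its two largest eigenvalues, which bounds its action on two-dimensional areas, is therefore at most $(1-\|T(y)\|^2/2)^2\le1$.

Suppose that the compact analytic set $Z_{\bla}$ is infinite. Then it contains a rectifiable, piecewise analytic, simple closed curve $\Gamma$. If its dimension is at least $2$, take a small circle in a smooth stratum. If its dimension is $1$, it is a finite graph made of semianalytic arcs \cite{loj} whose vertices all have even degree \cite{sullivan}, so it contains a cycle.

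Choose a smooth compactly supported $1$-form $\vartheta$ which vanishes near the origin and has $\int_\Gamma\vartheta\ne0$, by localizing near a nonzero regular point of $\Gamma$. Let $S$ be a Lipschitz map of the unit disc whose boundary values parametrize $\Gamma$. As $T$ fixes $\Gamma$ pointwise, Stokes' formula gives $\int_\Gamma\vartheta=\int(T^k\circ S)^*d\vartheta$ for all $k$. At almost every point $\zeta$ of the disc, with $y_j=T^j(S(\zeta))$, the integrand is bounded by a constant times
\[
\|d\vartheta(y_k)\|\prod_{j=1}^k\big(1-\|y_j\|^2/2\big)^2 .
\]
If $y_j\to0$, the first factor is eventually zero. Otherwise the product tends to zero. Dominated convergence gives $\int_\Gamma\vartheta=0$, a contradiction. Lemma \ref{lem:opt}(i) concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dim} for $\epsilon<R^2$]
Here $a^2>2$. We use rotational symmetry, as in \cite{ps}. Let all targets equal the uniform law $\mu$ on a centered circle of radius $a$, and suppose that $\nu$ is a finitely supported barycenter. It lies in the plane of the circle. It is not $\delta_0$: the measure associated with $(\mu,\delta_0)$ is $\mu$, and $\|y\|^2/2-\Lambda_\mu(y)$ has the Hessian eigenvalue $1-a^2/2<0$ at $0$. So a rotation of the plane turns $\nu$ into a different barycenter $\nu'$.

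By Lemma \ref{lem:opt}(i) and \eqref{eq:Psi}, there is a nonempty finite sum
\[
\sum_jb_je^{ar_j\cos(\theta-\theta_j)}=0\qquad\text{for all real }\theta,
\]
where $b_j\ne0$ and $(r_j,\theta_j)$ are the polar coordinates of the distinct atoms of $\nu-\nu'$. The identity extends to complex $\theta$. Choose $k$ with $r_k$ maximal and put $\theta=\theta_k+\mathrm is$. The $j$-th term has modulus $|b_j|\exp(ar_j\cos(\theta_k-\theta_j)\cosh s)$, so the $k$-th term dominates as $s\to\infty$. This is a contradiction.
\end{proof}

\section{Proof of the statistical rates}\label{app:rate}

\subsection{Below the critical support size}

\begin{prop}\label{prop:tie}
If $2\le N<N^*$, some targets $\bmu$ have two $N$-sparse barycenters $\nu_0,\nu_1$ such that the first potentials $u_0,u_1$ of $(\mu^1,\nu_0)$ and $(\mu^1,\nu_1)$ satisfy $\Var_{\mu^1}(u_0-u_1)>0$.
\end{prop}

\begin{proof}
\emph{Step 1: a finite grid.} The constraint is active for some targets, and this is an open condition. We may therefore assume that these targets have a common finite support $G$ in the open ball, containing a product grid $A^d$ with $|A|=4N$.

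For any $2N$ or fewer distinct points $y_i$, the functions $e^{\langle x,y_i\rangle}$ and $x_ke^{\langle x,y_i\rangle}$, $k\le d$, are linearly independent on $G$. Indeed, they are independent on $\R^d$, and they lie in a tensor product of $d$ spaces of univariate real exponential polynomials. By Rolle's theorem, a nonzero element of one of these spaces has fewer than $4N$ real zeros. So restriction to $A^d$ is injective on the tensor product.

Let $\mathcal T$ be the manifold of $L$-tuples of probabilities with support exactly $G$. Suppose that some $\bmu\in\mathcal T$ has two distinct $N$-sparse barycenters. If $u_0-u_1$ were constant on $G$, they would have the same associated $\lambda^1$, and \eqref{eq:Psi} would contradict linear independence. So we are done in this case. Assume from now on that each $\bmu\in\mathcal T$ has a unique $N$-sparse barycenter $\nu(\bmu)$. By compactness it is continuous in $\bmu$.

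\emph{Step 2: the manifold of critical pairs.} Let $\mathcal N$ be the manifold of probabilities supported on exactly $N$ points of the open ball. Its dimension is $N(d+1)-1$. Define
\[
\mathcal C=\{(\bla,\nu)\in\mathcal T\times\mathcal N:\ V_{\bla}\text{ is constant and }\nabla V_{\bla}=0\text{ on }\supp\nu\}.
\]
Locally, $\mathcal C$ is defined by $N(d+1)-1$ equations. Varying $\lambda^1$ in the direction of a signed measure $\dot\lambda$ on $G$ changes $V_{\bla}$ at the rate
\[
-\frac1Le^{-\Lambda_{\lambda^1}(y)}\int e^{\langle x,y\rangle}d\dot\lambda(x).
\]
By Step 1, the values and gradients of this function at the $N$ atoms can be prescribed freely. Subtracting a multiple of $\lambda^1$ gives $\dot\lambda$ total mass zero, and only adds a constant to the function. The equations thus have a surjective differential, and $\mathcal C$ is a manifold of the same dimension as $\mathcal T$.

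Let $\mathcal U\subset\mathcal T$ be the nonempty open set where the constraint is active. For $\bmu\in\mathcal U$ put $\Phi(\bmu)=(\bla,\nu(\bmu))$, with $\bla$ associated with $(\bmu,\nu(\bmu))$. By Lemma \ref{lem:opt}(ii), $\Phi$ takes values in $\mathcal C$. It is continuous, and it is injective because $\Psi\circ\Phi$ is the identity. By invariance of domain, $\Phi(\mathcal U)$ is open in $\mathcal C$.

\emph{Step 3: removing atoms.} Fix $(\bla,\nu)\in\Phi(\mathcal U)$. Since $\nu$ is not a barycenter and $V_{\bla}$ is constant on its atoms, none of them is in $Z_{\bla}$. Let $y$ be one of them, and set $\nu^s=(1-s)\nu+s\delta_y$ and $\bmu^s=\Psi(\bla,\nu^s)$ for $s\in[0,1]$. By Lemma \ref{lem:opt}(i), $\nu^s$ is never a barycenter of $\bmu^s$. For $s<1$ we have $(\bla,\nu^s)\in\mathcal C$.

The set $I=\{s:\nu(\bmu^s)=\nu^s\}$ is closed and contains $0$. If $s\in I$ and $s<1$, then $\bmu^s\in\mathcal U$ and $(\bla,\nu^s)=\Phi(\bmu^s)$. Since $\Phi(\mathcal U)$ is open, $I$ contains a neighborhood of $s$ in $[0,1]$. Hence $1\in I$. But $\nu^1=\delta_y$ has fewer than $N$ atoms, so it is a barycenter of $\bmu^1$ by Lemma \ref{lem:opt}(ii). This is a contradiction.
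\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}(i)]
The upper bound is \cite[Corollary 3.4]{ppc}, which states that $\E[\mathcal E(\nu_n)]=O(\sqrt{N(d+1)/n})$ uniformly in the targets.

For the lower bound, take the targets of Proposition \ref{prop:tie}, with sparse optimal value $\F^*$. Let $h$ be $u_0-u_1$ centered under $\mu^1$, and $b=\int h^2d\mu^1>0$. For small $s>0$, replace $\mu^1$ by $\mu_\pm=(1\pm sh)\mu^1$ and keep the other targets. Denote the resulting functionals and errors by $\F_\pm$ and $\mathcal E_\pm$. We have $W_1(\mu_\pm,\mu^1)=O(s)$. Lemma \ref{lem:breg}, with the marginals exchanged, gives for all $\nu\in\M^N(\B_a)$
\[
\F_+(\nu)+\F_-(\nu)\ge2\F(\nu)\ge2\F^*,\qquad\F_+(\nu_1)+\F_-(\nu_0)\le2\F^*-\frac{sb}L+O(s^2).
\]
So $\mathcal E_+(\nu)+\mathcal E_-(\nu)\ge sb/(2L)$ for all such $\nu$, once $s$ is small.

The $\chi^2$ divergence of $\mu_\pm^{\otimes n}$ from $(\mu^1)^{\otimes n}$ is $(1+s^2b)^n-1$. With $s=s_0/\sqrt n$ and $s_0$ small, the two laws of the data are thus within total variation distance $1/2$. For any estimator the two risks then sum to at least $sb/(4L)$, and $\mathcal R_n\ge s_0b/(8L\sqrt n)$.
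\end{proof}

\subsection{From the critical support size onward}

Let $d=1$. Let $\mathcal G$ be the set of functions $\sum_ib_ie^{xy_i}$ with between $1$ and $\Nu(\kappa)$ terms, where $b_i>0$ and $|y_i|\le a$. Below, $C$ denotes constants that depend only on $a$.

\begin{lem}\label{lem:ratio}
For $\mu\in\M([-a,a])$ with empirical measure $\mu_n$, there is a random variable $Y$ with $\E Y^2\le C/n$ such that, almost surely,
\[
\Big|\int h\,d(\mu_n-\mu)\Big|\le Y\|h\|_{L^2(\mu)}\qquad\text{for all }h=\log(g_1/g_2)\text{ with }g_1,g_2\in\mathcal G .
\]
\end{lem}

\begin{proof}
We first show that $h=pw$ on $[-a,a]$, where $p$ is a real polynomial of degree at most $k=k(a)$, and $w>0$ satisfies $w(-a)=1$ and $|w'|\le Cw$.

Consider the solutions of $\prod_{i=1}^{2\Nu(\kappa)}(\frac d{dx}-y_i)f=0$, with all $y_i\in[-a,a]$, whose initial data at $0$ form a real unit vector. They form a compact family of nonzero entire functions, for locally uniform convergence. Given $f_0$ in the family, choose $r>a$ such that $f_0$ has no zero on $|z|=r$. For $f$ near $f_0$, let $p_f$ be the monic polynomial with the same zeros as $f$ in $|z|<r$. It is real. By Rouch\'e's theorem its degree is constant and $p_f\to p_{f_0}$ as $f\to f_0$. Then $f/p_f$ converges uniformly on the circle, hence on the disc, to the zero-free function $f_0/p_{f_0}$. Its logarithmic derivative is therefore bounded on $[-a,a]$, uniformly for $f$ near $f_0$. A finite cover makes this bound and the degree uniform over the family.

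If $h\ne0$, then $g_1-g_2$ is a multiple of a member of the family. Moreover $h=(g_1-g_2)/M$ with $M=\int_0^1g_1^sg_2^{1-s}ds$, and $|M'|\le aM$. This proves the factorization.

It follows that $\|p\|_{L^2(\mu)}\le C\|h\|_{L^2(\mu)}$ and $|w'|\le C$. Let $(q_j)$ be an orthonormal basis in $L^2(\mu)$ of the polynomials of degree at most $k$. Expand $p$ in this basis on $\supp\mu$, and write $w(x)=1+\int_{-a}^aw'(t)\mathbf 1_{x>t}\,dt$. This gives the claimed inequality with
\[
Y=C\sum_j\Big(\Big|\int q_j\,d(\mu_n-\mu)\Big|+\int_{-a}^a\Big|\int_{x>t}q_j\,d(\mu_n-\mu)\Big|\,dt\Big).
\]
Each integral against $\mu_n-\mu$ has second moment at most $1/n$, so $\E Y^2\le C/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}(ii)]
Let $\nu$ be an $N$-sparse barycenter of $\bmu$. Since $N\ge N^*$, both $\nu$ and $\nu_n$ are barycenters of their respective targets. By Theorem \ref{th:line}(i), each has at most $\Nu(\kappa)$ atoms. Let $u^\ell$ and $u_n^\ell$ be the first potentials of $(\mu^\ell,\nu)$ and $(\mu^\ell,\nu_n)$, normalized so that $h^\ell=u_n^\ell-u^\ell$ is centered under $\mu^\ell$. By \eqref{eq:sch}, $h^\ell$ has the form required in Lemma \ref{lem:ratio}. By \eqref{eq:exp} and $\supp\nu\subset Z_{\bla}$,
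\begin{equation}\label{eq:growth}
\mathcal E(\nu_n)\ge\frac{c_a}L\sum_\ell\|h^\ell\|_{L^2(\mu^\ell)}^2 .
\end{equation}
Lemma \ref{lem:breg}, with the marginals exchanged, gives
\begin{align*}
W(\mu_n^\ell,\nu_n)&\ge W(\mu^\ell,\nu_n)+\int u_n^\ell\,d(\mu_n^\ell-\mu^\ell),\\
W(\mu_n^\ell,\nu)&\le W(\mu^\ell,\nu)+\int u^\ell\,d(\mu_n^\ell-\mu^\ell)+C_aW_1(\mu_n^\ell,\mu^\ell)^2 .
\end{align*}
Average over $\ell$ and use the empirical optimality of $\nu_n$. With $Y_\ell$ from Lemma \ref{lem:ratio}, Young's inequality and \eqref{eq:growth} yield
\begin{align*}
\mathcal E(\nu_n)&\le\frac1L\sum_\ell\Big(Y_\ell\|h^\ell\|_{L^2(\mu^\ell)}+C_aW_1(\mu_n^\ell,\mu^\ell)^2\Big)\\
&\le\frac12\mathcal E(\nu_n)+\frac1L\sum_\ell\Big(\frac{Y_\ell^2}{2c_a}+C_aW_1(\mu_n^\ell,\mu^\ell)^2\Big).
\end{align*}
On the line, $W_1$ is the $L^1$ distance between distribution functions, so $\E W_1(\mu_n^\ell,\mu^\ell)^2\le a^2/n$. Hence $\E[\mathcal E(\nu_n)]\le C/n$. Undoing the scaling multiplies this by $\epsilon$.

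For the lower bound we use the original units. Let all targets equal a law $\mu$ on $\{-R,R\}$. Translating any $\nu$ so that its mean equals that of $\mu$ lowers $\F$ by the squared difference of the means. Projecting back onto $[-R,R]$ increases neither $\F$ nor the number of atoms. So $\mathcal E(\nu)$ is at least this squared difference. The minimax quadratic risk for a Bernoulli parameter from $m$ observations is $1/(4(1+\sqrt m)^2)$. With $m=nL$, we get $\mathcal R_n\ge R^2/(1+\sqrt{nL})^2\ge R^2/(4nL)$.
\end{proof}

\end{document}
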